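# THE MAXIMUM PRINCIPLE FOR SMOOTH, DIRECTIONALLY CONVEX DISCRETE TIME CONTROL PROBLEMS IS NORMAL FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider fixed-time discrete control problems that are directionally convex and sufficiently smooth in the state. For almost every right-hand side of the constraints, the maximum principle holds with multiplier one on the objective, and the same constraint multipliers serve all optimal processes. The control sets are arbitrary, the dynamics are not perturbed, and no constraint qualification is assumed. The usual qualification can fail on a whole interval of right-hand sides, even for a quadratic constraint.

For one-stage problems with $n$ state variables, $m$ equality constraints ($2\le m\le n$) and no inequality constraints, we find the exact smoothness required. Constraints of class $C^k$ guarantee normal multipliers for almost every right-hand side if and only if $k\ge\max\{n-m-1,\ (n-m+2)/2\}$.

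## Introduction

The discrete maximum principle of Halkin [7] and Holtzman [8] is a theorem of Fritz John type. Magnanti [11] made this explicit by deriving it from nonlinear programming, with no condition on the control sets beyond a convexity property of their images. As in any such theorem, the multiplier $\beta_0$ of the objective may vanish. The conditions then say nothing about what is being maximized, and the multipliers cannot be read as prices.

This paper supplies a theorem of Kuhn–Tucker type. Consider a directionally convex problem with $T$ stages, $n$ state variables and $m$ equality constraints. Suppose that its data are continuously differentiable in the state, and that the dynamics and equality constraints are so $nT-m+1$ times. We show that, for almost every right-hand side, all optimal processes satisfy the maximum principle with $\beta_0=1$ and with common constraint multipliers (Theorem 2). Under compactness and continuity assumptions, these multipliers give the gradient of the optimal value. For one-stage problems without inequality constraints, we determine exactly how many derivatives normality requires (Theorem 3). The exact number for $T>1$ is left open.

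Earlier results of this kind follow one of two routes. The first uses Sard's theorem to show that a constraint qualification holds almost everywhere. Spingarn and Rockafellar [18] did this for smooth programs, and [1], [4] and [9, Theorem 8.6] treat semi-algebraic or definable data. Example 1 shows that this route is closed when a general convex control set is held fixed. The second route is due to Clarke [3]. It permits a general underlying set, but it uses monotonicity of the optimal value and so applies to inequality constraints only. In sub-Riemannian geometry, Rifford [15] has used differentiability properties of a value function for a related purpose.

Our starting point is a step in Magnanti's proof. He distinguishes two cases, according to whether a certain matrix valued function is *linearly independent over the control set*. This property is much weaker than a constraint qualification. We show that it is enough to compare the optimal value with countably many monotone functions, which brings equality constraints within reach of Clarke's idea. We then show that, for sufficiently smooth data, it holds for almost every right-hand side.

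Superscripts denote components, juxtaposition denotes inner or matrix products, and co denotes the convex hull. "Null" and "almost every" refer to Lebesgue measure, and $\mathcal H^k$ is Hausdorff measure. Two known results will be used throughout.

**Lemma 1** (Chabrillac and Crouzeix [2]): A real valued function on $\mathbb R^M$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.

**Lemma 2** (Morse and Sard): Let $g$ be a $C^k$ map, $k\ge1$, from an open subset of $\mathbb R^n$ into $\mathbb R^m$.

(i) If $0\le\nu<m$ and $k\ge(n-\nu)/(m-\nu)$, then the image of $\{x:\operatorname{rank}\nabla g(x)\le\nu\}$ is null.

(ii) If $m=1$, then any set of critical points with finite $\mathcal H^k$ measure has a null image.

For (i) see [17] or [5, 3.4.3]. Part (ii) follows from Morse's decomposition of the critical set into countably many pieces, within each of which $g(x')-g(x)=o(|x'-x|^k)$ as $x'\to x$; see [12], [13].

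## I. Problem Statement

Let $\Omega_0,\dots,\Omega_{T-1}$ be nonempty sets, fix $x_0\in\mathbb R^n$, and write $x=(x_1,\dots,x_T)\in\mathbb R^{nT}$. A *process* consists of states and controls satisfying
$$x_{t+1}-x_t=f_t(x_t,u_t),\qquad u_t\in\Omega_t\qquad(t=0,\dots,T-1).$$

**Problem** $P(b,c)$: Given $b\in\mathbb R^m$ and $c\in\mathbb R^{m_1}$, find a process to
$$\max\ g_0(x)+\sum_t r_t(x_t,u_t)$$
$$\text{subject to}\quad g(x)=b,\qquad Q(x)+\sum_t q_t(x_t,u_t)\le c .$$

Endpoint, state and mixed inequality constraints are special cases. A variable initial state is obtained by adding one stage at the beginning. Our hypotheses are:

H1) The functions $g_0$, $g$, $Q$ are $C^1$. So are $f_t(\cdot,u)$, $r_t(\cdot,u)$, $q_t(\cdot,u)$ for each $t$ and each $u\in\Omega_t$.

H2) (Directional convexity) For each $t$ and each $y\in\mathbb R^n$, the set
$$\{(f_t(y,u),r,q):\ u\in\Omega_t,\ r\le r_t(y,u),\ q\ge q_t(y,u)\}$$
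is convex.

H3) The function $g$ and all the $f_t(\cdot,u)$ are $C^k$, where $k\ge\max\{1,\ nT-m+1\}$.

No continuity or uniformity with respect to $u$ is required.

Given multipliers $\beta_0\ge0$, $\beta\in\mathbb R^m$, $\lambda\le0$ and adjoint vectors $p_1,\dots,p_T$, put
$$\Lambda=\beta_0g_0+\beta g+\lambda Q,\qquad H_t=p_{t+1}f_t+\beta_0r_t+\lambda q_t .$$
Let $\nabla_t$ denote the gradient with respect to $x_t$. A feasible process $(\bar x,\bar u)$ satisfies the maximum principle if $(\beta_0,\beta,\lambda)\ne0$ and the following hold.

1) Hamiltonian maximization: $H_t(\bar x_t,\bar u_t)\ge H_t(\bar x_t,u)$ for all $u\in\Omega_t$ and $t=0,\dots,T-1$.

2) Adjoint equations: $p_t-p_{t+1}=\nabla_tH_t(\bar x_t,\bar u_t)+\nabla_t\Lambda(\bar x)$ for $t=1,\dots,T-1$.

3) Transversality: $p_T=\nabla_T\Lambda(\bar x)$.

4) Complementary slackness: $\lambda\,[Q(\bar x)+\sum_tq_t(\bar x_t,\bar u_t)-c]=0$.

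The principle is *normal* if $\beta_0=1$. The usual constraint qualification asks that it not hold with $\beta_0=0$.

Call a process *singular* if 1)–3) hold with $\beta_0=0$, $\lambda=0$, $\beta\neq0$, and with *equality* in 1) for every $u$ and $t$. Nonsingularity is the linear independence condition of [11].

**Example 1:** Let $Z\subset\mathbb R^3$ be the Cantor set of points $z=\sum_{j\ge1}(2/5)^je_j$ with $e_j\in\{0,1\}^3$. Read $e_j$ as an octal digit $[e_j]$, and put $\gamma(z)=\kappa\sum_j8^{-j}[e_j]$. Then $\gamma(Z)=[0,\kappa]$. Since $1/8<(2/5)^2$, for small $\kappa>0$ we have $|\gamma(z')-\gamma(z)|\le|z'-z|^2$.

Take $T=1$, $x_0=0$, and
$$\Omega_0=\operatorname{co}\{(z,\ |z|^2+\gamma(z),\ \gamma(z)):z\in Z\}\subset\mathbb R^5 .$$
The control $(z,w,s)$ produces the state $x_1=(z,w)$ and the payoff $s$. The constraint is $w-|z|^2=b$.

By strict convexity of $|z|^2$, we have $s\le w-|z|^2$ on $\Omega_0$, with equality only at the generating points. Hence, for $b\in[0,\kappa]$, the optimal controls are the generating points with $\gamma(z)=b$. At such a point, the derivative of the constraint toward another generating point is
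$$|z'-z|^2+\gamma(z')-\gamma(z)\ge0 .$$
So 1)–4) hold with $\beta_0=0$ and $\beta=-1$. The constraint qualification fails at every optimal process for every $b\in[0,\kappa]$. Cantor sets were used in this way by Whitney [20] and Ferry [6].

It is convenient to work with a more general problem. Let $K$ be a convex subset of a real topological vector space $X$, and let $F:X\to\mathbb R$ and $G:X\to\mathbb R^M$.

**Problem** $P'(a)$: $\quad\max F(\pi)$ subject to $G(\pi)=a$, $\pi\in K$.

Let $V(a)\in[-\infty,\infty]$ be the supremum. We assume:

$\overline{\rm H1}$) $F$ and $G$ are continuous. Their directional derivatives $DF(\pi)v$ and $DG(\pi)v$ exist, are linear in $v$, and are jointly continuous in $(\pi,v)$.

A point $\pi\in K$ is *nonsingular* if the vectors $DG(\pi)(\pi'-\pi)$, $\pi'\in K$, span $\mathbb R^M$.

To put $P$ in this form, let $X$ consist of all $\pi=(\phi_0,\dots,\phi_{T-1},\sigma)$, where $\sigma\in\mathbb R^{m_1}$ and each $\phi_t=(\phi_t^f,\phi_t^r,\phi_t^q)$ is a $C^1$ map from $\mathbb R^n$ to $\mathbb R^n\times\mathbb R\times\mathbb R^{m_1}$. Use the topology of $C^1$ convergence on compact sets. Define $x$ by $x_{t+1}=x_t+\phi^f_t(x_t)$, let $a=(b,c)$, and put
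$$F(\pi)=g_0(x)+\sum_t\phi_t^r(x_t),\qquad G(\pi)=\Big(g(x),\ Q(x)+\sum_t\phi^q_t(x_t)+\sigma\Big),$$
$$K=\prod_t\operatorname{co}\{(f_t,r_t,q_t)(\cdot,u):u\in\Omega_t\}\times\mathbb R_+^{m_1}.$$

The evaluation map $(\phi,y)\mapsto\phi(y)$ has the jointly continuous derivative $(\psi,v)\mapsto\psi(y)+\nabla\phi(y)v$. Thus H1 implies $\overline{\rm H1}$.

A feasible process, together with its slack $\sigma$, is feasible for $P'(a)$. Conversely, by H2, any feasible point of $P'(a)$ is matched by a feasible process with the same states and at least the same payoff. So the two problems have the same value, and optimal processes solve $P'(a)$.

Let $\bar\pi$ correspond to a process. For any $(\beta_0,\beta,\lambda)$, define $p$ by 2) and 3). Summation by parts gives, for $v=(\psi_0,\dots,\psi_{T-1},\sigma')$,
$$[\beta_0DF(\bar\pi)+(\beta,\lambda)DG(\bar\pi)]\,v=\sum_t(p_{t+1},\beta_0,\lambda)\,\psi_t(\bar x_t)+\lambda\sigma'. \tag{1}$$
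Consequently the left side is nonpositive on $K-\bar\pi$ exactly when $\lambda\le0$ and 1) and 4) hold. With $\beta_0=0$, equation (1) also shows that the two definitions of nonsingularity agree.

## II. Normal Discrete Maximum Principle

We begin with a fact about an arbitrary function $V:\mathbb R^M\to[-\infty,\infty]$, which need not be measurable.

A *wedge* is a triple $w=(\Gamma,\ell,\rho)$, where $\Gamma$ is the closed convex cone generated by a rational basis of $\mathbb R^M$, $\ell$ is a rational vector, and $\rho>0$ is rational. Say that $w$ *fits* at $(a,v)\in\mathbb R^M\times\mathbb R$ if
$$V(a+h)\ge v+\ell h\qquad\text{for all }h\in\Gamma\text{ with }|h|\le\rho .$$

**Lemma 3:** For each $a$ outside a null set there is a vector $\xi$ with the following property. If $V(a)$ is finite and a wedge $w=(\Gamma,\ell,\rho)$ fits at $(a,V(a))$, then $\xi h\ge\ell h$ on $\Gamma$. Moreover, on some neighborhood of $a$ there is a real function $W$ such that

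(i) $W(a)=V(a)$, and $W$ is differentiable at $a$ with gradient $\xi$;

(ii) $W\le V$;

(iii) $W(a')\ge v$ whenever $w$ fits at $(a',v)$.

**Proof:** Take a wedge $w$, an open rational ball $B$ of diameter less than $\rho$, and a positive integer $R$. For $a\in\mathbb R^M$ put
$$U(a)=\sup\{v-\ell a':\ a'\in B,\ a-a'\in\Gamma,\ w\text{ fits at }(a',v)\}.$$
This function is nondecreasing in the directions of $\Gamma$, and $U(a)+\ell a\le V(a)$ on $B$. Let $U_R$ be its truncation to $[-R,R]$, and let $W(a)=U_R(a)+\ell a$. By Lemma 1 and a linear change of variables, $W$ is differentiable almost everywhere.

There are countably many such functions $W$. Discard all points at which one of them is not differentiable. Discard also all points at which two of them have equal values and different gradients. At a point of the second kind, the set where the two functions agree has density zero, so these points form a null set. At each remaining $a$, all the $W$ with $W(a)=V(a)$ have the same gradient. Call it $\xi$, and put $\xi=0$ if there is no such $W$.

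Suppose that $w$ fits at $(a,V(a))$. Choose $B$ containing $a$, and $R>|V(a)-\ell a|$. Then $U(a)=V(a)-\ell a$, which gives (i). Since $U_R$ is continuous at $a$, the truncation is inactive near $a$. This gives (ii) and (iii). Monotonicity of $U_R$ gives $(\xi-\ell)h\ge0$ on $\Gamma$. ∎

**Remark 1:** Let $M=1$. If $V(a)$ is finite and $[V(a\pm h)-V(a)]/h\to+\infty$ as $h\downarrow0$ for one choice of sign, then wedges of every slope fit on that side. Lemma 3 therefore contains the classical fact that such points form a null set.

**Theorem 1** (Generalized Normal Maximum Principle): Assume $\overline{\rm H1}$. For almost every $a$ there is a vector $\xi$ such that, if $\pi$ is any nonsingular solution of $P'(a)$, then

(a) $[DF(\pi)-\xi DG(\pi)](\pi'-\pi)\le0$ for all $\pi'\in K$;

(b) $V(a')\ge V(a)+\xi(a'-a)-o(|a'-a|)$ as $a'\to a$;

(c) for every $\varepsilon>0$, $\pi$ is a local maximizer over $K$ of $F-\xi(G-a)-\varepsilon|G-a|$.

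**Proof:** We first show that a single wedge fits at $(G(\pi'),F(\pi'))$ for all $\pi'\in K$ near a nonsingular point $\pi$.

Choose $\pi_1,\dots,\pi_M\in K$ so that the matrix $J$ with columns $DG(\pi)(\pi_i-\pi)$ is invertible. Let $\Gamma$ be generated by a rational basis lying in the interior of $J\mathbb R^M_+$. There is a $\delta\in(0,1)$ such that, for $h\in\Gamma$, every component of $e=J^{-1}h$ is at least $\delta|e|$.

For $\pi'\in K$ and $\theta\in\mathbb R^M$ put
$$\pi'(\theta)=\pi'+\sum_i\theta^i(\pi_i-\pi'),\qquad \Psi(\theta)=J^{-1}[G(\pi'(\theta))-G(\pi')].$$
By $\overline{\rm H1}$, there are a neighborhood $O$ of $\pi$ and constants $\eta,C>0$ such that
$$\|\nabla\Psi(\theta)-I\|\le\delta/2,\qquad |F(\pi'(\theta))-F(\pi')|\le C|\theta|$$
whenever $\pi'\in O\cap K$ and $|\theta|\le\eta$. We may take $\eta\le1/M$.

Let $h\in\Gamma$ with $|e|\le\eta/2$. The map
$$\theta\mapsto\theta-\Psi(\theta)+e \tag{2}$$
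is a contraction of the ball $|\theta|\le2|e|$ into itself. Its fixed point satisfies $\Psi(\theta)=e$ and $|\theta-e|\le\delta|e|$. Hence $\theta\ge0$ and $\sum\theta^i\le1$, so that $\pi'(\theta)\in K$. It follows that
$$V(G(\pi')+h)\ge F(\pi')-2C|J^{-1}h| .$$
Since $\Gamma$ is pointed, there is a rational $\ell$ with $\ell h\le-2C|J^{-1}h|$ on $\Gamma$. For small rational $\rho$, the wedge $(\Gamma,\ell,\rho)$ is as required.

Now let $a$ and $\xi$ be as in Lemma 3, and let $\pi$ solve $P'(a)$. The wedge fits at $(a,V(a))$, so parts (i) and (ii) of the lemma give (b). Part (iii) gives $F(\pi')\le W(G(\pi'))$ for $\pi'\in K$ near $\pi$, and (c) follows. For (a), apply (c) along the segment from $\pi$ to $\pi'$ and let $\varepsilon\to0$. ∎

It remains to dispose of singular processes. Sard's theorem does not apply directly, because $K$ may be infinite dimensional and the dimension of $f_t(y,\Omega_t)$ may vary with $y$.

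**Lemma 4:** Assume H1 and H3. The values $g(\bar x)$ taken at singular processes form a null set.

**Proof:** Let $S_t(y)$ be the span of the differences $f_t(y,u)-f_t(y,u')$, and let $Y_{t,j}=\{y:\dim S_t(y)=j\}$. Each point of $Y_{t,j}$ has an open neighborhood $O$ on which some $j$ of these differences are linearly independent. Let $\Pi(y)$ be the orthogonal projection onto the orthogonal complement of their span. It is $C^k$ on $O$, and its kernel is $S_t(y)$ for $y\in O\cap Y_{t,j}$.

Countably many such neighborhoods cover $Y_{t,j}$. We may therefore fix $(j_t,O_t,\Pi_t)$ for each $t<T$, and consider only the set $Z$ of state sequences of processes with $x_t\in O_t\cap Y_{t,j_t}$ for all $t<T$. On $Z$, every one of the $C^k$ maps
$$R_{t,u}(x)=\Pi_t(x_t)\,[x_t+f_t(x_t,u)-x_{t+1}],\qquad u\in\Omega_t,$$
vanishes.

Let $Z_i$ be the set of points of $Z$ at which the gradients of all components of all the $R_{t,u}$ span a space of dimension $i$. Near a point of $Z_i$, some $i$ components have independent gradients. Their common zero set is a $C^k$ manifold $\mathcal M$ containing the nearby part of $Z$. At each point of $\mathcal M\cap Z_i$, every $\nabla R_{t,u}$ vanishes on the tangent space of $\mathcal M$. Countably many such manifolds cover $Z_i$.

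Let $(\bar x,\bar u)$ be singular, with multiplier $\beta\ne0$ and $\bar x\in\mathcal M\cap Z_i$. Equality in 1) says that $p_{t+1}$ is orthogonal to $S_t(\bar x_t)$, so $p_{t+1}\Pi_t(\bar x_t)=p_{t+1}$. Let $v$ be tangent to $\mathcal M$ at $\bar x$, and put $v_0=0$. The bracket in $R_{t,\bar u_t}$ vanishes at $\bar x$, and therefore
$$0=p_{t+1}\nabla R_{t,\bar u_t}(\bar x)v=p_{t+1}[v_t+\nabla_tf_t(\bar x_t,\bar u_t)v_t-v_{t+1}].$$
Summing over $t$ and using 2) and 3) gives $\beta\nabla g(\bar x)v=0$. Thus the restriction of $g$ to $\mathcal M$ has rank less than $m$ at $\bar x$. Since $\dim\mathcal M\le nT$, Lemma 2(i) applies with $\nu=m-1$. ∎

**Theorem 2** (Normal Discrete Maximum Principle): Assume H1–H3. For almost every $(b,c)$ there are $\beta$ and $\lambda\le0$ such that every optimal process of $P(b,c)$ satisfies 1)–4) with the multipliers $(1,\beta,\lambda)$. If an optimal process exists, then (b) and (c) of Theorem 1 hold with $\xi=-(\beta,\lambda)$.

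**Proof:** By Lemma 4, for almost every $b$ no feasible process is singular. Apply Theorem 1 to the associated problem $P'$, and translate (a) by means of (1). ∎

**Corollary 2.1:** Suppose in addition that the $\Omega_t$ are compact metric spaces, and that $f_t,r_t,q_t$ and their state gradients are jointly continuous. Then $V$ is Fréchet differentiable at almost every feasible $(b,c)$, and $\nabla V=-(\beta,\lambda)$ there.

**Proof:** By compactness, every feasible problem has an optimal process. Part (b) gives the lower estimate for $V$ near $a=(b,c)$, and shows that nearby problems are feasible. Let $a_i\to a$, and let $\pi_i$ be optimal processes for $a_i$. Along a subsequence, $\pi_i$ converges in $X$ to a process $\pi$, which is optimal for $a$ by (b). Part (c) at $\pi$ gives the upper estimate along this subsequence. Since the sequence was arbitrary, the result follows. ∎

**Remark 2:** The same multipliers serve for second order conditions. Let $v\in K-\pi$ satisfy $DF(\pi)v=0$ and $DG(\pi)v=0$, and suppose that $F$ and $G$ are twice differentiable along $v$. Then (c) shows that the second derivative of $F-\xi G$ along $v$ is nonpositive.

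## III. An Extension

Lemma 3 also applies in continuous time, where convexity is unnecessary. We have no analog of Lemma 4 there, so the result concerns nonsingular processes only. Consider
$$\max\ g_0(x(1))\quad\text{subject to}\quad\dot x=f(t,x,u),\quad x(0)=x_0,\quad u(t)\in\Omega,\quad g(x(1))=b .$$
Here $\Omega\subset\mathbb R^r$ is arbitrary and controls are bounded and measurable. The functions $f$ and $\nabla_xf$ are continuous on $[0,1]\times\mathbb R^n\times\mathbb R^r$, and $g_0$ and $g$ are $C^1$.

Along a process define $p$ by $\dot p=-p\nabla_xf$ and $p(1)=\beta_0\nabla g_0+\beta\nabla g$. The process is *singular* if, for $\beta_0=0$ and some $\beta\ne0$, the function $p(t)f(t,\bar x(t),\cdot)$ is constant on $\Omega$ for almost every $t$.

**Theorem 1A:** For almost every $b$ there is a $\beta$ such that every nonsingular optimal process satisfies, with $\beta_0=1$,
$$p(t)f(t,\bar x(t),\bar u(t))=\max_{u\in\Omega}p(t)f(t,\bar x(t),u)\qquad\text{for almost every }t .$$

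**Proof:** Let $V$ be the optimal value, and take $b$ and $\xi$ as in Lemma 3. Fix a nonsingular optimal process. Let $C$ be the convex cone generated by the vectors $(\nabla g\,y,\nabla g_0\,y)$, where $y$ is the first order effect on $x(1)$ of a needle variation at a Lebesgue point.

We use the standard property of these variations [14, Chapter II]. Given finitely many $(h_i,s_i)\in C$, there are processes indexed by small $\theta\ge0$ whose values $(g,g_0)$ are continuous in $\theta$ and equal
$$(b,V(b))+\sum_i\theta^i(h_i,s_i)+o(|\theta|).$$

By nonsingularity, the first components of the elements of $C$ span $\mathbb R^m$. Choose $m$ elements for which $J=[h_1,\dots,h_m]$ is invertible, and define $\ell_0$ by $\ell_0h_i=s_i$. Take $\Gamma$ and $\delta$ as in the proof of Theorem 1, and let $\Psi(\theta)=J^{-1}(g-b)$.

For small $h\in\Gamma$, the map (2) sends the ball $|\theta-e|\le\delta|e|$ continuously into itself. Brouwer's theorem gives a fixed point, and so
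$$V(b+h)\ge V(b)+\ell_0h-o(|h|)\qquad(h\in\Gamma).$$
If $\ell$ is rational and $\ell h<\ell_0h$ on $\Gamma\setminus\{0\}$, then some wedge $(\Gamma,\ell,\rho)$ fits at $(b,V(b))$. Hence $\xi h\ge\ell h$ on $\Gamma$. Letting $\ell\to\ell_0$ and letting the generators of $\Gamma$ tend to the $h_i$, we obtain $\xi h_i\ge s_i$.

Every $(h,s)\in C$ with $h\ne0$ belongs to such a family, and these elements are dense in $C$. So $s-\xi h\le0$ on $C$. This is the assertion with $\beta=-\xi$. ∎

## IV. The Exact Order of Smoothness

In this section $T=1$, there are no inequality constraints, and $x=x_1$. By H2 the set
$$K=\{(x_0+f_0(x_0,u),\,s):\ u\in\Omega_0,\ s\le r_0(x_0,u)\}\subset\mathbb R^{n+1}$$
is convex. The problem is to maximize $F(\pi)=g_0(x)+s$ over $\pi=(x,s)\in K$ subject to $g(x)=b$. This includes maximizing a smooth function plus an arbitrary concave function under equality constraints. The normal maximum principle says that, for some $\beta$,
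$$\nabla F(\pi)(\pi'-\pi)+\beta\nabla g(x)(x'-x)\le0\qquad\text{for all }\pi'=(x',s')\in K. \tag{3}$$

**Theorem 3:** Let $2\le m\le n$, let $d=n-m$, and let $k\ge1$ be an integer.

(i) Assume H1 and H2, and let $g$ be $C^k$ with
$$k\ge\max\{d-1,\ d/2+1\}. \tag{4}$$
Then, for almost every $b$, each optimal process satisfies (3) for some $\beta$. When $m=1$, the same conclusion holds under H1 and H2 alone.

(ii) If (4) fails, there is a problem with a compact convex control set, linear dynamics, a linear objective and $g\in C^k$ with the following property. For all $b$ in a set of positive measure, optimal processes exist and none of them satisfies (3).

**Proof of (i):** Let $C$ be the projection of $K$ on $\mathbb R^n$. Passing to the affine hull of $C$ does not increase $d$, so we may assume that $C$ has interior points. Then so does $K$, and $\operatorname{int}K$ projects onto $\operatorname{int}C$. We sort the optimal points $\pi=(x,s)$ into four classes.

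*Case 1: $\nabla g(x)$ has rank $m$.* Then $\pi$ is nonsingular, and Theorem 1 applies.

If $d\le0$, Lemma 2(i) disposes of all other points. So assume $d\ge1$.

*Case 2: the rank is at most $m-2$.* Since $k\ge(d+2)/2$, these points have a null image by Lemma 2(i).

*Case 3: the rank is $m-1$, and the kernel of $\nabla g(x)$ meets $\operatorname{int}C-x$.* Consider the convex program of maximizing $\nabla F(\pi)(\pi'-\pi)$ over $\pi'\in K$ subject to $\nabla g(x)(x'-x)=0$. It has a feasible point in $\operatorname{int}K$. If $\pi$ solves it, then (3) holds [16, Theorem 28.2]. Otherwise there is a point
$$\pi'\in\operatorname{int}K\quad\text{with}\quad\nabla g(x)(x'-x)=0,\qquad\nabla F(\pi)(\pi'-\pi)>0. \tag{5}$$
After relabeling, $\nabla g^1(x),\dots,\nabla g^{m-1}(x)$ are independent.

Let $W(b)$ be the supremum of $F$ over the feasible points of $\operatorname{int}K$. The sets $\{W>\text{const}\}$ are $\sigma$-compact, so $W$ is a Borel function. Let $B$ be the set of $\pi$ in the closure of $K$ at which $F(\pi)\ge W(g(x))$, the first $m-1$ gradients are independent, and (5) is solvable. Then $B$ is Borel, so its image $A$ under $g$ is analytic and hence measurable. It suffices to prove that $A$ is null.

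Let $\pi\in B$ and $b=g(x)$. The implicit function theorem gives a $C^1$ curve $\pi(\tau)$, starting at $\pi$ with velocity $\pi'-\pi$, on which $g^1,\dots,g^{m-1}$ are constant. For some $\delta>0$ and all small $\tau>0$,
$$\pi(\tau)\in\operatorname{int}K,\qquad F(\pi(\tau))\ge F(\pi)+\delta\tau>W(b).$$
Therefore $g^m(x(\tau))-b^m$ does not vanish, and so has constant sign. It is also $o(\tau)$. Let $e_m$ be the last unit vector. The intermediate value theorem now shows that, for this sign,
$$[W(b\pm he_m)-F(\pi)]/h\to+\infty\qquad\text{as }h\downarrow0 .$$

For each $b\in A$ choose one such $\pi$ and put $\tilde V(b)=F(\pi)$. Put $\tilde V=W$ elsewhere, so that $\tilde V\ge W$ everywhere. Remark 1, applied to $\tilde V$ on each line parallel to $e_m$, shows that $A$ meets each such line in a null set. By Fubini's theorem, $A$ is null.

Cases 1 and 3 use only $C^1$ data, and they are the only cases when $m=1$.

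*Case 4: the rank is $m-1$, and the kernel misses $\operatorname{int}C-x$.* Here $k\ge2$ by (4). By separation, some nonzero linear form vanishes on the kernel and is nonnegative on $C-x$. After relabeling the constraints and perhaps changing the sign of $g^1$, the first $m-1$ gradients are independent and
$$\sum_{i<m}\beta^i\nabla g^i(x)(x'-x)\ge0\quad\text{for all }x'\in C,\qquad\beta^1=1,\quad|\beta^i|\le1. \tag{6}$$

Complete $y=(g^1,\dots,g^{m-1})$ to a local $C^k$ coordinate system $(y,z)$ with $z\in\mathbb R^{d+1}$. By countability it suffices to work in a small closed ball inside this chart. Let $Z$ be the compact set of points of the ball that lie in the closure of $C$, have rank $m-1$, and satisfy (6) for some $\beta$.

Fix $y^2,\dots,y^{m-1}$, and take two points of $Z$ with these coordinates. Applying (6) and Taylor's formula at each of them gives $|\Delta y^1|=O(|\Delta x|^2)$. As the ball is small, this implies
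$$|\Delta y^1|=O(|\Delta z|^2).$$

Cover the range of $z$ by $O(r^{-d-1})$ cubes of side $r$. The points of $Z$ over one cube have $y^1$ in an interval of length $O(r^2)$. If $N_r(y^1)$ counts the intervals containing $y^1$, then $\int r^{d-1}N_r\,dy^1$ is bounded as $r\to0$. By Fatou's lemma, the slice $\{z:(y,z)\in Z\}$ has finite $\mathcal H^{d-1}$ measure for almost every $y^1$.

This slice consists of critical points of $z\mapsto g^m(y,z)$, and $k\ge d-1$. By Lemma 2(ii), its image is null. Fubini's theorem shows that the compact set $g(Z)$ is null. ∎

Part (ii) rests on two examples, both with $m=2$. The first adapts Kaufman's singular map [10].

**Example 2** ($n>2k$): Choose $\rho<1/4$ with $2^{-n}<\rho^k$. In the interior of $I=[0,1]^n$ place $4^n$ disjoint closed cubes $A_iI$, where the $A_i$ are homotheties of ratio $\rho$. Let $a_i$ enumerate the grid $2^{-n}\{0,\dots,2^n-1\}^2$. Choose smooth functions $\chi_i:\mathbb R^n\to[0,1]$ with disjoint supports in $\operatorname{int}I$, such that $\chi_i=1$ near $A_iI$. Put $\chi=\sum_i\chi_ia_i$ and
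$$g=\sum_{j\ge0}2^{-nj}\sum_{i_1,\dots,i_j}\chi\circ(A_{i_1}\cdots A_{i_j})^{-1}.$$
For each $j$ the inner terms have disjoint supports, so the series converges in $C^k$.

Let $Z$ be the Cantor set generated by the $A_i$. Then $\nabla g=0$ on $Z$ and $g(Z)=[0,1]^2$, whereas $g(I\setminus Z)$ lies in countably many segments. Maximize $x^1$ over $I$ subject to $g(x)=b$. For almost every $b\in[0,1]^2$, the feasible set is a nonempty compact subset of $Z\subset\operatorname{int}I$, and (3) fails at each of its points.

The second example needs a different idea. By Lemma 3, a function can rise with infinite slope throughout an open cone only at a null set of vertices. We show that this fails for cusps whose direction varies from point to point. We add ever finer ripples to the function, and after each addition turn the cusp slightly uphill.

**Lemma 5:** Let $k\ge4$ and $\varepsilon_j=2^{-(3k+1)j}$. There are a compact set $E\subset[0,1]^2$ of positive measure, continuous functions $\sigma_j:E\to\{-1,1\}$ for $j\ge1$, a function $\Phi:\mathbb R^2\to\mathbb R$, and a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ such that:

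(a) $\omega(0)=0$, and $\omega(h)/h\to\infty$ as $h\downarrow0$.

(b) On $E$, $\Phi$ is Hölder continuous with every exponent less than one.

(c) Put $\mu=\sum_j\varepsilon_j\sigma_j$. There is an $h_0>0$ such that, for $b\in E$, $0\le h\le h_0$ and $|e|\le h^{3/2}$,
$$\Phi\big(b+(h,\ \mu(b)h+e)\big)\ge\Phi(b)+\omega(h)+2h .$$

**Proof:** Write $b=(t,y)$, and let $\psi(s)$ be the distance from $s$ to the even integers. At step $j$ we have disjoint open convex cells whose complement $\Sigma_j$ is a closed null set, and a function $\mu_j$ that is constant on each cell. At step 1 the only cell is the plane, and $\mu_1=0$.

Choose $L_j>0$ with $L_j\le\varepsilon_j^{\,j+2}$, and with $L_j\le L_{j-1}/2$ if $j>1$. Take it so small that the points of $[0,1]^2$ at distance less than $2L_j$ from $\Sigma_j$ have measure at most $2^{-j-1}$. On each cell put
$$s_j=\frac{y-\mu_jt}{\varepsilon_jL_j},\qquad v_j=L_j\psi(s_j),$$
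and put $v_j=0$ on $\Sigma_j$. Cut each cell along the lines on which $s_j$ is an integer. The pieces are the cells of step $j+1$. On them put
$$\sigma_j=\psi'(s_j),\qquad\mu_{j+1}=\mu_j+\varepsilon_j\sigma_j .$$

Let $E$ be the set of points of $[0,1]^2$ at distance at least $2L_j$ from $\Sigma_j$ for every $j$. It is compact and has measure at least $1/2$. Define
$$\Phi=\sum_jv_j,\qquad\omega(h)=\tfrac18\sum_j\min\{2h,L_j\}.$$
Property (a) is immediate.

Let $b\in E$ and $L_{j+1}<|b'-b|\le L_j$. Then $b$ and $b'$ lie in one cell of step $j$. On this cell each $v_i$ with $i\le j$ has Lipschitz constant at most $2/\varepsilon_i$. The later terms change by at most $2L_{j+1}$ in total. Hence
$$|\Phi(b')-\Phi(b)|\le5|b'-b|/\varepsilon_j\le5|b'-b|^{1-1/(j+2)} .$$
Since $\Phi$ is bounded, (b) follows.

For (c), let $L_{j+1}<2h\le L_j$ and $b'=b+(h,\mu(b)h+e)$. Again $b$ and $b'$ lie in one cell of step $j$. For $i\le j$,
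$$L_i[s_i(b')-s_i(b)]=\frac{(\mu(b)-\mu_i(b))h+e}{\varepsilon_i}=(\sigma_i(b)+\eta_i)h,$$
where
$$|\eta_i|\le\Big(\sum_{l>i}\varepsilon_l+h^{1/2}\Big)\Big/\varepsilon_i\le\tfrac12,$$
because $h^{1/2}\le\varepsilon_j^{3/2}$.

For $i<j$, the function $v_i$ is affine on the cell, and it increases by $\sigma_i(\sigma_i+\eta_i)h\ge h/2$. The term $v_j$ decreases by at most $3h/2$. The later terms decrease by at most $2L_{j+1}\le4h$ in total. Thus
$$\Phi(b')-\Phi(b)\ge(j/2-6)h .$$
On the other hand, $\omega(h)\le(j+2)h/4$. So (c) holds as soon as $j\ge34$. ∎

**Example 3** ($k\ge4$, $n=k+4$): Take the objects of Lemma 5. For $b=(t,y)\in E$, put $\alpha=y-\mu(b)t$.

*Coding $E$ in $\mathbb R^{k+3}$.* Form successive blocks of $3(k+3)$ bits. The $j$th block consists of the next $7$ binary digits of $t$, the next $3k+1$ binary digits of $(\alpha+1)/4$, and the sign $\sigma_j(b)$. Read this block as a vector $e_j\in\{0,\dots,7\}^{k+3}$, and assign to $b$ the code
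$$z=\sum_j\rho^je_j,\qquad\rho=2^{-3-1/(2k)}<1/8 .$$

Suppose that two codes first differ in block $j+1$. Then $|\Delta z|$ is at least a constant times $\rho^j$, while
$$|\Delta\alpha|+|\Delta\mu|=O(2^{-(3k+1)j}),\qquad|\Delta b|=O(2^{-7j}),\qquad|\Delta\Phi|=O(2^{-13j/2}).$$
The last estimate uses Lemma 5(b). Thus $b$ extends to a continuous map from the closure $Z$ of the set of codes onto $E$. Regard $t,\alpha,\mu,\Phi$ as functions on $Z$. Since $\rho^k=2^{-3k-1/2}$ and $\rho^2\ge2^{-25/4}$, we have, uniformly on $Z$,
$$|\Delta\alpha|+|\Delta\mu|=o(|\Delta z|^k),\qquad|\Delta t|+|\Delta\Phi|=o(|\Delta z|^2). \tag{7}$$
By Whitney's extension theorem [19], the first estimate allows us to extend $\alpha$ and $\mu$ to $C^k$ functions on $\mathbb R^{k+3}$ whose derivatives of orders $1,\dots,k$ vanish on $Z$.

*The problem.* For small $\delta>0$, choose a compact set $Z'\subset Z$ of diameter at most $\delta$ whose image $E'=b(Z')$ has positive measure. By (7), we may assume that $|\Delta t|$ and $|\Delta\Phi|$ are at most $|\Delta z|^2/4$ on $Z'$. Let
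$$\Omega_0=\operatorname{co}\{(z,\ |z|^2+t(z),\ \Phi(z)):z\in Z'\}+\{(0,\tau,s'):0\le\tau\le\delta,\ 0\le s'\le\omega(\tau)\}.$$
This set is compact and convex. The control $(z,w,s)$ produces the state $x=(z,w)\in\mathbb R^{k+4}$ and the payoff $s$. The constraint functions are
$$g^1=w-|z|^2,\qquad g^2=\alpha(z)+\mu(z)g^1 .$$
The generating point $(z,|z|^2+t(z),\Phi(z))$ has $g=b(z)$ and payoff $\Phi(b(z))$.

*The optimal controls.* Let $(z,w,s)\in\Omega_0$ be formed from points $z_i\in Z'$, weights $\theta^i$ and a number $\tau$. Put $r^2=\sum\theta^i|z_i-z|^2$, and let $z_*$ be a point $z_i$ nearest to $z$. Then
$$|z_*-z|\le r,\qquad\sum\theta^i|z_i-z_*|^2\le2r^2,\qquad g^1=\sum\theta^it(z_i)+r^2+\tau .$$
With $h=g^1-t(z_*)$, it follows that
$$\tau+r^2/2\le h\le\tau+3r^2/2,\qquad s\le\Phi(z_*)+r^2/2+\omega(\tau)\le\Phi(z_*)+h+\omega(h).$$

Taylor's formula for $\alpha$ and $\mu$ at $z_*$ gives
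$$g(x)=b(z_*)+(h,\ \mu(z_*)h+e),\qquad e=O(r^4)=O(h^2),$$
with constants independent of $\delta$. If $\delta$ is small, Lemma 5(c) applies and yields
$$s\le\Phi(g(x))-h .$$
Consequently, for $b\in E'$, the optimal value is $\Phi(b)$ and every optimal control has $h=0$. This forces $r=\tau=0$, so every optimal control is a generating point.

From a generating point, the displacement $(0,\tau,\omega(\tau))$ stays in $\Omega_0$. For any $\beta$, it makes the left side of (3) equal to $\omega(\tau)+O(\tau)$, which is positive for small $\tau$. Hence no optimal process satisfies (3).

**Proof of Theorem 3(ii):** First let $m=2$, so that $n=d+2$. If $k<d/2+1$, use Example 2. Otherwise the failure of (4) means that $d/2+1\le k\le d-2$. Then $d-2\ge4$, and Example 3 supplies a problem with $g\in C^{d-2}\subset C^k$.

For $m>2$, adjoin $m-2$ state variables, each chosen freely in $[0,1]$ and each fixed by one new equality constraint. This leaves $d$ unchanged, and (3) for the enlarged problem would imply (3) for the original one. ∎

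**Remark 3:**

(i) If $C$ is open, Case 4 does not occur and $k\ge d/2+1$ suffices. For large $d$, the boundary of a convex set therefore nearly doubles the number of derivatives required.

(ii) The cube in Example 2 is a product, so its coordinates can be chosen over $T$ stages. Hence Theorem 2 fails for $m=2$ if H3 is assumed only with some $k<nT/2$. For constraints on the whole trajectory, the required smoothness must grow linearly with the horizon.
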